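# Probe-CompSGD: Dimension-Free Optimal Rates for Comparison-Based Optimization under $(L_0,L_1)$-Smoothness and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Very large models are tuned from noisy pairwise preferences, yet the known high-probability guarantee for such feedback under $(L_0,L_1)$-smoothness grows like $d^{9/2}$. We replace the dimension by two curvature parameters $s\le r\le d$: the normalized trace $r$ of the Hessian and its normalized squared Frobenius norm $s$. Both bounds are pointwise, so the eigenvectors may rotate freely. With $L=L_0+L_1\varepsilon$, our method reaches average gradient norm $\varepsilon$ with probability $1-\delta$ after
$$O\left(\frac{(r+\log\frac1\delta)\Delta L}{\varepsilon^2}\left[\frac1{\kappa^2}+\frac{(s+\log\frac1\delta)\sigma^2L^2}{\varepsilon^4}\right]\right)$$
comparisons, plus a lower-order warm-up cost. For i.i.d. additive noise, it needs no symmetry, unimodality or moments. A lower bound for all randomized methods shows that the product $rs$ is optimal. The match is up to constants once $r^2/s$ exceeds a logarithm of the complexity, and it includes the cases $L_0=0$ and $L_1=0$.

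## 1 Introduction

A comparison returns about one bit, and that bit is least reliable when the two candidates are close. Existing bounds for this feedback therefore contain high powers of the dimension. Comparison-based methods nevertheless make progress on networks with hundreds of millions of parameters. We identify properties of the objective that determine the cost independently of the dimension. Below we give the setting (§1.1), earlier results (§1.2) and our results (§1.3).

### 1.1 Problem statement

We seek a point with small gradient of a non-convex function $f:\mathbb R^d\to\mathbb R$. The only access to $f$ is the **comparison oracle**
$$\phi(x,y)=\operatorname{sign}\big(f(x)-f(y)+\theta\big),\tag{1}$$
where the noise $\theta$ is drawn anew at each call. Its law is unknown and may depend on $(x,y)$.

**$(L_0,L_1)$-smoothness.** Following Zhang et al. (2020), we allow the curvature at $x$ to be as large as $\ell(x):=L_0+L_1\|\nabla f(x)\|$. For a target accuracy $\varepsilon$, we write $L:=L_0+L_1\varepsilon$.

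**High probability bounds.** We use the criterion of the CompSGD paper, cited below as [C]. With probability $1-\delta$, the average gradient norm over the candidate outputs must be at most $\varepsilon$.

**Heavy-tailed noise.** The main theorem of [C] treats symmetric unimodal $\theta$ with $\mathbb E|\theta|^\kappa\le\sigma^\kappa$ for some $\kappa\in(0,2]$. Our noise condition includes this case.

### 1.2 Related works

**Comparison-based methods.** Our starting point is MajorityVote-CompSGD [C], which combines random directions with majority voting (Bernstein et al., 2019). Its leading term carries the factor $d^{9/2}\log^3\frac1\delta$ with high probability, and $d^3$ in expectation.

Chen, Scheinberg and Xiong (2026) obtain $O(d^2\varepsilon^{-6})$ in expectation when $L_1=0$ and the answer probability is a smooth function of the value gap. They also show that estimating one gradient takes $\Omega(d^2\varepsilon^{-4})$ comparisons. Chayti et al. (2026) treat nonsmooth objectives with a known link function. Wang et al. (2026) treat exact comparisons under a Lipschitz Hessian.

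**Effective dimension.** Replacing $d$ by a Hessian trace is an established idea for function-value oracles (Malladi et al., 2023; Yue et al., 2023). For $L_1=0$, Peng et al. (2026) prove an $O(r\Delta L/\varepsilon^2)$ bound for the three-point method with exact evaluations under a pointwise trace bound. They also give lower bounds for exact evaluations.

For noisy comparisons, the closest work is El Bakkali et al. (2026). They assume $f(x)=g(Ax)$ for a fixed matrix $A$ of rank $k$. They obtain $O(k\varepsilon^{-2})$ when every answer has a constant advantage. They obtain $O(k^2\varepsilon^{-4})$ when the oracle returns a confidence score whose variance vanishes near ties. Neither model covers (1) with, for example, Gaussian noise.

**Lower bounds.** Shamir (2013) found the factor $d^2$ for convex optimization from noisy values. Xia and Yuan (2026) prove joint dimension–accuracy bounds for non-convex zeroth-order problems, including $\Omega(d\varepsilon^{-4})$ with reusable samples.

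Our hard function has the same architecture as the first-order construction of Zhou, Liu and Suzuki (2026), which descends from Vavasis (1993). It consists of a rising background, a hidden descending channel and recursively nested platforms. We give a version suited to noisy comparisons and to $L_0=0$.

***We know of no earlier dimension-free stationarity bound for binary comparisons whose reliability vanishes near ties.***

### 1.3 Contributions

**Upper bound.** Theorem 1 replaces $d^{9/2}$ by $rs$ and weakens the noise assumption. Since $r=s=d$ is always admissible, it covers every instance of [C, Theorem 1]. The method probes at a radius where the smoothing bias can be large, and it reports the probe points, for which this bias is harmless. This is how the noise term comes to depend on $rs$ instead of $r^2$.

**Lower bound.** Theorem 2 shows that the trace and the Frobenius norm both enter with the right power.

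| Result | Smoothness | Noise | Type | Factor in the leading term |
|---|---|---|---|---|
| [C, Thm. 1] | $(L_0,L_1)$ | symmetric unimodal | high probability | $d^{9/2}\log^3\frac1\delta$ |
| [C, Thm. 8] | $(L_0,L_1)$ | symmetric unimodal | expectation | $d^3$ |
| Chen et al. (2026) | $L_1=0$ | smooth link | expectation | $d^2$ |
| **Theorem 1** | $(L_0,L_1)$ | Assumption 3 | high probability | $(r+\log\frac1\delta)(s+\log\frac1\delta)$ |
| **Theorem 2** | $(L_0,L_1)$ | logistic | lower bound | $rs$ |

The paper is theoretical, and the constants are not optimized.

## 2 Dimension-free high probability bounds for the comparison oracle

We list the assumptions (§2.1) and analyze the iteration on a smoothed objective (§2.2). The main theorem and its discussion follow (§2.3, §2.4), and then the lower bound (§2.5, §2.6). Unmarked norms are Euclidean or spectral. The notation $O(\cdot)$ hides only absolute constants.

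### 2.1 Assumptions

**Assumption 1** (Lower bound). *We have $f\ge f^*$ and $f(x^1)-f^*\le\Delta$.*

**Assumption 2** ($(L_0,L_1)$-smoothness). *The function $f$ is continuously differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le\sup_{u\in[x,y]}\ell(u)\,\|x-y\|$ for all $x,y$.*

Equivalently, $\nabla f$ is locally Lipschitz and $\|\nabla^2f\|\le\ell$ almost everywhere.

**Assumption 3** (Margin). *There are $q\in(0,1]$ and $\bar\sigma\ge0$ such that, whenever $D=f(x)-f(y)\neq0$,*
$$\operatorname{sign}(D)\,\mathbb E[\phi(x,y)\mid\text{past}]\ge\min\{q,\ |D|/\bar\sigma\}.$$

Conditions of this form go back to Jamieson et al. (2012).

**Lemma 1** (Noise models). *Assumption 3 holds in each of the following cases.*

1. *For each pair, $\theta$ is symmetric and unimodal with $\mathbb E|\theta|^\kappa\le\sigma^\kappa$, where $\kappa\in(0,2]$. Then $q=\kappa/4$ and $\bar\sigma=5\sigma$.*
2. *The noise is $\theta=\xi-\xi'$, where $\xi,\xi'$ are i.i.d. with an arbitrary fixed law, and some interval of length $b$ contains $\xi$ with probability at least $1/2$. Then $q=1/8$ and $\bar\sigma=8b$.*

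**Curvature parameters.** The last assumption does not restrict the function class, because Assumption 2 implies it with $r=s=d$.

**Assumption 4** (Effective dimensions). *For some $1\le s\le r$ and almost every $x$,*
$$|\operatorname{tr}\nabla^2f(x)|\le r\,\ell(x),\qquad\|\nabla^2f(x)\|_F^2\le s\,\ell(x)^2.$$

### 2.2 Convergence properties on the smoothed objective

---

**Algorithm 1** Probe-CompSGD

**Input:** point $x^1$, horizon $T$, stepsize $\gamma$, radii $\mu_k$, vote sizes $M_k$.

For $k=1,\dots,T$:

1. Draw $z^k\sim\mathcal N(0,I_d)$ and set $y^k=x^k+\mu_kz^k$.
2. Call $\phi(y^k,\,x^k-\mu_kz^k)$ a total of $M_k$ times.
3. Set $v^k=1$ if the answers have positive sum, and $v^k=-1$ otherwise.
4. Set $x^{k+1}=x^k-\gamma v^kz^k$.

**Output:** a uniformly random element of $\{y^1,\dots,y^T\}$.

---

Put $\lambda=2+\ln\frac1\delta$, $r_\delta=r+\lambda$, $s_\delta=s+\lambda$ and $\bar\varepsilon=10^{-5}\varepsilon$. We use the tuning
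$$\gamma=\frac{\bar\varepsilon}{300\,r_\delta L},\qquad T=\Big\lceil\frac{\Delta}{\gamma\bar\varepsilon}\Big\rceil,\qquad\mu_k^2=\gamma^2\min\Big\{r_\delta+k,\frac{r_\delta^2}{s_\delta}\Big\},\qquad M_k=\Big\lceil\frac4{q^2}+\frac{\bar\sigma^2}{\mu_k^2\bar\varepsilon^2}\Big\rceil.\tag{2}$$
We assume $\Delta L\ge\varepsilon^2/8$ throughout. Otherwise $x^1$ is already $\varepsilon$-stationary (Appendix A.1).

Let $f_t(x)=\mathbb Ef(x+\sqrt t\,z)$, with $z\sim\mathcal N(0,I_d)$, be the Gaussian smoothing of $f$ (Nesterov and Spokoiny, 2017).

**Lemma 2** (Convergence Lemma). *Under Assumptions 1–4 and tuning (2), with probability at least $1-e^{-\lambda}$,*
$$\frac1T\sum_{k=1}^T\Big(\bar\varepsilon+\|\nabla f_{\mu_k^2}(x^k)\|\Big)\le8000\,\bar\varepsilon.$$

Appendix A.3 contains the proof.

### 2.3 Probe-CompSGD: complexity for the true gradient

**Theorem 1** (High probability complexity). *Let Assumptions 1–4 hold and let $\delta\in(0,1)$. With tuning (2), Algorithm 1 satisfies $\frac1T\sum_{k=1}^T\|\nabla f(y^k)\|\le\varepsilon$ with probability at least $1-\delta$. The number of comparisons is*
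$$N=O\left(\frac{r_\delta\Delta L}{\varepsilon^2}\left[\frac1{q^2}+\frac{s_\delta\bar\sigma^2L^2}{\varepsilon^4}\right]+\frac{r_\delta^2\bar\sigma^2L^2}{\varepsilon^4}\ln\frac rs\right).\tag{3}$$

Appendix A.4 contains the proof. The last term is the cost of the initial phase in which $\mu_k$ grows. It is zero for $r=s$, and it is absorbed whenever $\Delta L/\varepsilon^2\ge\frac rs\ln\frac rs$. Lemma 1(1) turns (3) into the bound stated in the abstract.

### 2.4 Probe-CompSGD discussion

**$d$ dependence.** Suppose that at each point the $i$-th largest singular value of the Hessian is at most $\ell(x)\,i^{-a}$. For fixed $a$, the noise term then has the following dimension factor.

| Decay | $a=0$ | $0<a<\frac12$ | $\frac12<a<1$ | $a>1$ |
|---|---|---|---|---|
| Order of $rs$ | $d^2$ | $d^{2-3a}$ | $d^{1-a}$ | $1$ |

A ridge function of rank $k$ has $r=s=k$.

**Why the probe points are reported.** For $y\in\mathbb R^m$ with $m\ge r^2$, consider
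$$f(x_1,y)=\sin(x_1)\,e^{-r\|y\|^2/(2m)}.$$
Its Hessian has Frobenius norm $O(1)$ and trace $O(r)$. We have $\|\nabla f(0)\|=1$, whereas for $t\le1$,
$$\|\nabla f_t(0)\|=e^{-t/2}(1+rt/m)^{-m/2}\le e^{-rt/4}.$$
An analysis that keeps the smoothing bias small must therefore take $\mu^2=O(1/r)$, and its vote size grows with $r$. We use instead that $\nabla f(x+\mu z)$ concentrates around $\nabla f_{\mu^2}(x)$. This concentration is controlled by the Frobenius norm alone.

**Why the radius grows.** When $L_1>0$, our bound on the initial gap of $f_t$ is exponential in $r/s$ at the final radius. If the variance increases by only $\gamma^2$ per step, the descent pays for the extra smoothing.

**Other norms.** The theorem of [C] also covers $\ell_p$ norms with $p\in[1,2]$. It uses directions satisfying $\|\mathbf e\|\le1$ and $\mathbb E|\langle g,\mathbf e\rangle|\ge\alpha_p\|g\|_p$. Averaging over sign vectors $g$ gives $\alpha_p\le d^{-1/p}$. With $\nu=d^{1/p-1/2}$, the two terms of that bound thus carry at least $\nu^4d^{3/2}$ and $\nu^{12}d^{9/2}$. Theorem 1 at accuracy $\varepsilon/\nu$ gives $\nu^2d$ and $\nu^6d^2$, even for $r=s=d$.

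**Unknown $r$ and $s$.** Interleave copies of the method over all dyadic pairs $s\le r\le2d$. With probability $1-\delta$, an $\varepsilon$-stationary point is then queried within $O(N\log^2(2d))$ comparisons. This does not identify which point it is.

### 2.5 A matching lower bound

Define
$$N_*=\frac{r\Delta L}{\varepsilon^2}\Big[1+\frac{s\sigma^2L^2}{\varepsilon^4}\Big].$$
Let $\theta$ be logistic with scale $\sigma/2$, where $\sigma=0$ means exact comparisons. This law is symmetric and unimodal, and $\mathbb E|\theta|^\kappa\le\sigma^\kappa$ for every $\kappa\in(0,2]$.

**Theorem 2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let $L_0,L_1,\sigma\ge0$, $\Delta,\varepsilon,L>0$ and $1\le s\le r$. Let $n$ be an integer with*
$$\max\Big\{\frac{r^2}s,\ C\ln N_*\Big\}\le n\le\min\Big\{d,\ \frac{r\Delta L}{C\varepsilon^2}\Big\}.$$
*Consider any randomized algorithm making at most*
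$$c\,\frac{r\Delta L}{\varepsilon^2}\Big[1+\frac{r^2}{n}\cdot\frac{\sigma^2L^2}{\varepsilon^4}\Big]\tag{4}$$
*comparisons. There is an $f$ satisfying Assumptions 1, 2 and 4 such that, with probability at least $1/2$, the output and all queried points have gradient norm greater than $\varepsilon$.*

Appendices A.5–A.7 contain the proof.

### 2.6 Lower bound discussion

**Optimality.** Since $|\operatorname{tr}A|\le\sqrt d\,\|A\|_F$, one may always take $r^2/s\le d$. Suppose that $r^2/s\gtrsim\ln N_*$ and $\Delta L/\varepsilon^2\gtrsim\frac rs\ln\frac{2r}s$. Take $n=\lceil r^2/s\rceil$. For fixed $\kappa$ and $e^{-s}\le\delta<1/2$, the two theorems show that querying an $\varepsilon$-stationary point with probability $1-\delta$ has minimax cost
$$\Theta\left(r\Delta\Big(\frac{L_0}{\varepsilon^2}+\frac{L_1}{\varepsilon}\Big)+rs\,\Delta\sigma^2\Big(\frac{L_0^3}{\varepsilon^6}+\frac{L_1^3}{\varepsilon^3}\Big)\right).$$
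The same holds for the average-gradient criterion over queried points.

**Limitations.** For smaller $r^2/s$, taking $n\asymp\ln N_*$ (when admissible) leaves a gap of one logarithmic factor. We do not claim optimality of the warm-up term, of the dependence on $\kappa$, or of the dependence on $\delta<e^{-s}$.

## A Theoretical details and proofs

### A.1 Normalization and $(L_0,L_1)$-smoothness

For the upper bound, replace $f$ by $(L/\bar\varepsilon^2)f(\bar\varepsilon x/L)$, and write $r,s$ for $r_\delta,s_\delta$. This divides gradients by $\bar\varepsilon$ and multiplies $\Delta$ and $\bar\sigma$ by $L/\bar\varepsilon^2$. With $w=1+\|\nabla f\|$, we then have almost everywhere
$$\|\nabla^2f\|\le w,\qquad|\operatorname{tr}\nabla^2f|\le rw,\qquad\|\nabla^2f\|_F^2\le sw^2.$$
The parameters satisfy
$$\Delta\ge1,\quad2\le\lambda\le s\le r,\quad\gamma=\frac1{300r},\quad T=\Big\lceil\frac\Delta\gamma\Big\rceil,\quad\mu_k^2\le\frac{10^{-4}}s,\quad M_k=\Big\lceil\frac4{q^2}+\frac{\bar\sigma^2}{\mu_k^2}\Big\rceil.$$

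**Lemma 3.** *The function $\ln w$ is $1$-Lipschitz. If $\|\nabla f(x)\|\ge1$, then $\|\nabla f(x)\|\le8(f(x)-f^*)$.*

*Proof.* The first claim follows from $\|\nabla w\|\le w$ almost everywhere. Let $g=\|\nabla f(x)\|\ge1$. On the ball of radius $1/4$ around $x$, the Hessian norm is at most $2ge^{1/4}\le4g$. A step of length $1/4$ against the gradient therefore lowers $f$ by at least $g/4-g/8$. ∎

Normalizing with $\varepsilon$ in place of $\bar\varepsilon$ shows that $\Delta L<\varepsilon^2/8$ implies $\|\nabla f(x^1)\|<\varepsilon$ in the original units.

Finally, add a constant to $f$ so that $f^*=\Delta$. Then
$$f\ge\Delta\ge1,\qquad f(x^1)\le2\Delta,\qquad w\le8f.\tag{5}$$

### A.2 Technical lemmas

Let $z\sim\mathcal N(0,I_d)$. We use two standard facts (Boucheron et al., 2013, Theorems 3.20 and 5.5).

- **Poincaré inequality.** For a locally Lipschitz, square-integrable map $\varphi$, we have $\mathbb E\|\varphi(z)-\mathbb E\varphi\|^2\le\mathbb E\|\nabla\varphi(z)\|_F^2$.
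- **Concentration.** For a $K$-Lipschitz real function $\varphi$ and $a\in\mathbb R$, we have $\mathbb Ee^{a(\varphi(z)-\mathbb E\varphi)}\le e^{a^2K^2/2}$.

Poincaré inequalities were applied to two-point estimators by Akhavan et al. (2024).

By Lemma 3, $f$ and its first two derivatives grow at most exponentially. Hence all Gaussian integrals below converge, and these derivatives commute with smoothing.

**Lemma 4** (Smoothing Lemma). *Fix $x$ and put $W(t)=1+\|\nabla f_t(x)\|$. For $0<t\le10^{-4}/s$:*

1. *$\|\nabla f(x+\sqrt tz)-\nabla f_t(x)\|_{L^2}\le W(t)/50$ and $\|w(x+\sqrt tz)\|_{L^2}\le2W(t)$.*
2. *$|\partial_tf_t(x)|\le rW(t)$, and $|\partial_t\ln W(t)|\le r/\sqrt t$ for almost every $t$.*
3. *$\|\nabla\ln f_t\|\le8$ and $|\partial_t\ln f_t|\le4r$.*

*Proof.* (1) Let $V$ be the first norm. The triangle inequality gives $\|w\|_{L^2}\le W(t)+V$. The Poincaré inequality gives $V\le\sqrt{st}\,\|w\|_{L^2}\le(W(t)+V)/100$. Both claims follow.

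(2) The heat equation and differentiation of the Gaussian kernel give
$$\partial_tf_t(x)=\tfrac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt tz),\qquad\partial_t\nabla f_t(x)=\tfrac1{2\sqrt t}\,\mathbb E\big[z\operatorname{tr}\nabla^2f(x+\sqrt tz)\big].$$
By (1), the trace has $L^2$ norm at most $2rW(t)$. Apply Cauchy–Schwarz, testing the second identity against a unit vector.

(3) By (5), $\mathbb Ew(x+\sqrt tz)\le8f_t(x)$. Use $\|\nabla f_t\|\le\mathbb Ew$ and $|\partial_tf_t|\le\frac r2\mathbb Ew$. ∎

**Proof of Lemma 1.** In both cases $\theta$ is symmetric. So the margin at gap $|D|=t$ is at least $\rho(t):=\mathbb P(|\theta|<t)$.

(1) This is a form of Gauss's inequality, which [C] also uses. Unimodality makes $\rho$ concave on $(0,\infty)$, so $a:=\rho(t)>0$. Put $b=t/a\ge t$. Then $\rho(u)\le a$ for $u\le t$, and $\rho(u)\le u/b$ for $u\ge t$. Hence
$$\sigma^\kappa\ge(1-a)t^\kappa+\int_t^b\kappa u^{\kappa-1}\Big(1-\frac ub\Big)du=\frac{b^\kappa-at^\kappa}{1+\kappa}\ge\frac{1-a}{1+\kappa}\,b^\kappa.$$
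If $a\le\kappa/4$, the last fraction is at least $e^{-3\kappa/2}$. Then $b\le5\sigma$, that is, $a\ge t/(5\sigma)$.

(2) We use the classical pigeonhole argument. Cut the interval into $n=\lfloor b/t\rfloor+1$ equal pieces, each shorter than $t$. By Cauchy–Schwarz, $\xi$ and $\xi'$ fall in a common piece with probability at least $\frac1{4n}\ge\frac18\min\{1,t/b\}$. ∎

### A.3 Proof of Convergence Lemma 2

Put $t_k=\mu_k^2$, using (2) also for $k=0$. Define
$$X_k=f_{t_{k-1}-\gamma^2}(x^k),\qquad W_k=1+\|\nabla f_{t_k}(x^k)\|.$$
Both are determined by the history $\mathcal F_k$ before $z^k$ is drawn. In Steps 1–3 we condition on $\mathcal F_k$ and drop the index from $x,z,v,\mu,t,M,W$. Let $g=\nabla f_t(x)$.

**Step 1: the probe and the step have the same linear part.** Put $h(z)=f_{t-\gamma^2}(x+\gamma z)$. Then $X_{k+1}=h(-vz)$ and $\mathbb Eh=f_t(x)$. Define mean-zero functions $e_1,e_2$ by
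$$h(z)=f_t(x)+\gamma\langle g,z\rangle+\gamma e_1(z),\qquad f(x+\mu z)=f_t(x)+\mu\langle g,z\rangle+\mu e_2(z).$$
We have $\nabla e_2(z)=\nabla f(x+\mu z)-g$. Also, $\nabla e_1(z)$ is the average of $\nabla f(x+\gamma z+\sqrt{t-\gamma^2}\,z')-g$ over an independent Gaussian $z'$. The Poincaré and Jensen inequalities, together with Lemma 4(1), give
$$\|e_1\|_{L^2},\ \|e_2\|_{L^2}\le W/50.$$
Since $|e_1(-vz)|\le|e_1(z)|+|e_1(-z)|$, we get $\|e_1(-vz)\|_{L^2}\le W/25$.

The smoothing times of $X_k$ and $f_t(x)$ differ by at most $2\gamma^2$. On that interval, Lemma 4(2) gives $W(\cdot)\le We^{2\sqrt2r\gamma}\le2W$. Thus $|f_t(x)-X_k|\le4r\gamma^2W\le\gamma W/25$. Altogether,
$$\big\|X_{k+1}-X_k+\gamma v\langle g,z\rangle\big\|_{L^2}\le\tfrac2{25}\gamma W.\tag{6}$$

**Step 2: the vote.** Let
$$A=\frac{f(x+\mu z)-f(x-\mu z)}{2\mu},\qquad\text{so that}\qquad\|A-\langle g,z\rangle\|_{L^2}\le W/50.$$
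If $|A|\ge1$, each answer has margin at least $\min\{q,2\mu/\bar\sigma\}\ge2/\sqrt M$. By the Azuma–Hoeffding inequality, the vote is then wrong with probability at most $e^{-2}<1/4$. If $|A|<1$, then $vA\ge|A|/2-3/2$ surely. In both cases $\mathbb E[vA\mid z]\ge|A|/2-3/2$. Using $\|g\|=W-1$,
$$\mathbb E\,v\langle g,z\rangle\ge\frac12\Big(\sqrt{\tfrac2\pi}\,\|g\|-\frac W{50}\Big)-\frac32-\frac W{50}\ge\frac W3-2.$$
Combining this with (6),
$$\mathbb E[X_{k+1}-X_k]\le\gamma(2-W/4),\qquad\|X_{k+1}-X_k\|_{L^2}\le2\gamma W.\tag{7}$$

**Step 3: a moment of order $\lambda$.** Let $U=X_{k+1}/X_k$ and $Y=\ln U$. By Lemma 4(3), $\ln h$ is $8\gamma$-Lipschitz and $|\ln\mathbb Eh-\ln X_k|\le8r\gamma^2\le\gamma$. Concentration gives $0\le\ln\mathbb Eh-\mathbb E\ln h\le32\gamma^2\le\gamma$. Hence
$$|Y|\le2\gamma+\max_\pm|\ln h(\pm z)-\mathbb E\ln h|,\qquad\mathbb Ee^{|Y|/(8\gamma)}\le4e^{3/4}\le9.$$
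Since $\lambda\gamma\le1/300$, we have $|Y|e^{\lambda|Y|}\le12\gamma e^{|Y|/(16\gamma)}$. The $L^2$ norm of this variable is therefore at most $36\gamma$.

Taylor's formula gives
$$U^\lambda-1-\lambda(U-1)\le\tfrac{\lambda^2}2(U-1)^2\max\{1,U^{\lambda-2}\}\le\tfrac{\lambda^2}2|U-1|\,|Y|e^{\lambda|Y|}.$$
By (7) and Cauchy–Schwarz,
$$\mathbb EU^\lambda\le1+\frac{\lambda\gamma}{X_k}\Big(2-\frac W4+36\lambda\gamma W\Big)\le\exp\Big(\frac{\lambda\gamma}{X_k}\Big(2-\frac W8\Big)\Big).$$

**Step 4: summation.** By Step 3,
$$Z_k=\Big(\frac{X_k}{X_1}\Big)^\lambda\exp\Big(\lambda\gamma\sum_{j<k}\frac{W_j/8-2}{X_j}\Big)$$
is a nonnegative supermartingale with $Z_1=1$. By Ville's maximal inequality, $\sup_kZ_k\le e^\lambda$ with probability at least $1-e^{-\lambda}$. Since $X_j\ge\Delta$, on this event we have, for all $k\le T+1$,
$$\ln\frac{X_k}{X_1}+\frac\gamma8\sum_{j<k}\frac{W_j}{X_j}\le1+\frac{2\gamma T}\Delta\le4.$$
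Lemma 4(3) gives $X_1\le2\Delta e^{4r^2\gamma^2}\le3\Delta$. It follows that $X_k\le3e^4\Delta$ for all $k\le T+1$, and that $\frac\gamma8\sum_{j\le T}W_j/X_j\le4+\ln3\le6$. Therefore
$$\sum_{j\le T}W_j\le144e^4\Delta/\gamma\le8000\,T.\qquad∎$$

### A.4 Proof of Complexity Theorem 1

**Accuracy.** Put $\zeta_k=w(y^k)/W_k$. The function $z\mapsto\ln w(x^k+\mu_kz)$ is $\mu_k$-Lipschitz by Lemma 3. Its mean is at most $\ln(2W_k)$ by Lemma 4(1). As $\lambda\mu_k^2\le10^{-4}$, concentration gives
$$\mathbb E[\zeta_k^\lambda\mid\mathcal F_k]\le2^\lambda e^{\lambda^2\mu_k^2/2}\le3^\lambda.$$
Let $K=8000T$ and $a_k=W_k\mathbf 1\{\sum_{j\le k}W_j\le K\}$. These weights are $\mathcal F_k$-measurable, and their sum is at most $K$. By Hölder's inequality,
$$\mathbb E\Big(\sum_ka_k\zeta_k\Big)^\lambda\le K^{\lambda-1}\,\mathbb E\sum_ka_k\zeta_k^\lambda\le(3K)^\lambda.$$
By Markov's inequality, $\sum_ka_k\zeta_k\le3eK$ with probability at least $1-e^{-\lambda}$. On the event of Lemma 2, $a_k=W_k$ for every $k$. Thus, with probability at least $1-2e^{-\lambda}\ge1-\delta$,
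$$\frac1T\sum_k\|\nabla f(y^k)\|\le24000e\le10^5.$$
In the original units, the right side is $\varepsilon$.

**Cost.** We have $T\le600r\Delta$ and
$$\sum_{k=1}^T\mu_k^{-2}\le\gamma^{-2}\Big(\frac{Ts}{r^2}+\int_r^{r^2/s}\frac{du}u\Big)=300^2\Big(Ts+r^2\ln\frac rs\Big).$$
Also $N\le5T/q^2+\bar\sigma^2\sum_k\mu_k^{-2}$. Undo the normalization and use $r_\delta/s_\delta\le r/s$ to obtain (3). ∎

### A.5 The hard function for Theorem 2

Notation is reset from here on. The letters $c,C$ denote absolute constants that may change between occurrences.

Let $m=n-1$, and write points as $(t,y)\in\mathbb R\times\mathbb R^m$. We call $t$ time. Fix an integer $J\ge1$, and put $S=64^J$ and $R_k=32^k$.

Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\chi(y)=\psi(2\|y\|-1)$. This function is $0$ for $\|y\|\le1/2$ and $1$ for $\|y\|\ge1$. Its gradient is bounded and Lipschitz with absolute constants, and
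$$\|\nabla\chi\|\ge\min\{\chi,1-\chi\}.\tag{8}$$

A *well* $(a,p,R)$ has amplitude $a\ge0$, center $p$ and radius $R$. At each time we keep a stack of wells. The top one is *active* and the others are *frozen*. Define
$$F_0(t,y)=-t+\sum_{\text{wells at time }t}a\,\chi\Big(\frac{y-p}R\Big).$$
For $t\le0$, the only well is $(R_J-1+(1+t)_+^2,\,0,\,R_J)$.

For $t\ge0$, the active amplitude grows at rate $2$, in addition to the changes made by the moves below. A move of level $k$ starting at time $t_0$ lasts $R_k$ time units. We put $\vartheta=\psi((t-t_0)/R_k)$.

- **Split$_k$.** Replace the active well $(a,p,R_k)$ by a frozen well $(a-R_{k-1},p,R_k)$ and an active well $(R_{k-1},p,R_k)$. The active radius then follows $(1-\vartheta)R_k+\vartheta R_{k-1}$.
- **Merge$_k$.** Transfer the fraction $\vartheta$ of the top frozen amplitude to the active well. Delete the empty well at the end.
- **Hop$_k(o)$.** Draw a fresh uniform *direction* $u\in\{\pm m^{-1/2}\}^m$. From their initial values $p$ and $R$, the active center and radius follow $(1-\vartheta)p+\vartheta(o+10R_ku)$ and $(1-\vartheta)R+\vartheta R_k$.

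Let Run$_0(o)$ be Hop$_0(o)$. For $k\ge1$, let $p$ be the active center at the start of the call. Then Run$_k(o)$ is the sequence
$$\text{Split}_k,\qquad64\text{ calls of Run}_{k-1}(p),\qquad\text{Merge}_k,\qquad\text{Hop}_k(o).$$
The full schedule is Run$_J(0)$, Hop$_{J+1}(0)$, Hop$_{J+2}(0)$, and so on forever. Only the centers are random. The total amplitude at time $t\ge0$ is $R_J+2t$.

**Nesting.** A call Run$_k(o)$ starts and ends with active radius $R_k$ and center within $10R_k$ of $o$. By induction, every ball it handles stays within $11R_k$ of $o$. Indeed, the inner calls stay within $11R_{k-1}<R_k/2$ of $p$, and the final hop interpolates between two balls that both satisfy the claim.

Consequently, the term of each frozen well vanishes on a neighborhood of the active ball. The only exception is the newly frozen well during a split, and that well is concentric with the active one.

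**Amplitudes.** The duration of Run$_k$ satisfies $\tau_0=1$ and $\tau_k=64\tau_{k-1}+3R_k$. Hence $64^k\le\tau_k\le4\cdot64^k$.

Each call of Run$_k$ starts with active amplitude at least $R_k$. The wells it handles have total amplitude at most $R_k+2\tau_{k+1}\le C64^k$. During Merge$_k$, the active amplitude is at least $128\tau_{k-1}\ge64^k$. During a hop of level $k>J$, it equals $R_J+2t$, where $R_{k-1}\le t\le4S+2R_k$.

So in every move of level $k$, the active well satisfies
$$R_k/32\le R\le R_k,\qquad R_k/32\le a\le C2^{\min(k,J)}R_k,\qquad2+\nu\le Ca/R.\tag{9}$$
Here $\nu\ge0$ is the transfer rate, which is zero outside merges. Centers and radii have speed at most $C$ and acceleration at most $C/R_k$.

**Lemma 5** (Geometry Lemma). *There are absolute constants $\eta,c_0\in(0,1]$ such that the following holds for every choice of directions. The function $F=F_0+\eta\sqrt{1+\|y\|^2}$ has a $C$-Lipschitz gradient, and $c_0\le\|\nabla F\|\le C2^J$ everywhere.*

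*Proof.* At the endpoints of a move, $\dot\vartheta=0$, and the active ball is the same on both sides. Splitting a well or deleting an empty one does not change the sum. So $F_0$ is $C^1$.

There is at most one frozen well of each radius $R_1,\dots,R_J$. By the bounds above, a frozen well of radius $R_k$, or the active well in a move of level $k$, contributes at most $C2^{\min(k,J)}$ to the gradient norm. It contributes at most $C2^k/R_k$ to the Hessian norm. Summing over levels gives both upper bounds.

For the lower bound, first let $t\ge0$. Outside the open active ball, $\partial_tF_0\ge-1+(2+\nu)-\nu=1$.

Inside the active ball, write $\chi$ for $\chi((y-p)/R)$, and put $G=\|\nabla_y(a\chi)\|$. Nesting gives $\|\nabla_yF_0\|\ge G$, since concentric wells have gradients pointing the same way. The bounded speeds give
$$|\partial_tF_0+1-(2+\nu)\chi|\le CG.$$
By (8) and (9), $(2+\nu)\min\{\chi,1-\chi\}\le CG$. Thus $\partial_tF_0$ is within $CG$ of $-1$ or of $1+\nu$. So $|\partial_tF_0|\ge1-CG$, and $\|\nabla F_0\|\ge1/(1+C)$. Choose $\eta$ to be half of this number. Then $\|\nabla F\|\ge\eta$ for $t\ge0$.

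Now let $t<0$. If $\|y\|\le1/2$, then $\partial_tF=-1$. Otherwise, the radial derivative in $y$ is at least $\eta/3$. Take $c_0=\eta/3$. ∎

To obtain a function bounded below, put $\Phi=H\circ F$, where
$$H(u)=u\quad(u\ge-4S),\qquad H(u)=-5S+Se^{(u+4S)/S}\quad(u<-4S).$$
We have $0<H'\le1$, $|H''|\le H'/S$ and $\|\nabla F\|^2\le CS$. Hence $\|\nabla^2\Phi\|\le CH'(F)$ almost everywhere. Since $\|\nabla\Phi\|\ge c_0H'(F)$, there is an absolute constant $C_0$ with
$$\|\nabla^2\Phi\|\le C_0\min\{1,\|\nabla\Phi\|\},\qquad\Phi(0)-\inf\Phi\le6S,\qquad\|\nabla\Phi\|\ge c_0\ \text{ on }\{F\ge-4S\}.\tag{10}$$

### A.6 Comparisons reveal the channel slowly

**Lemma 6** (Hiding Lemma). *Let $\Phi$ be observed through (1) with logistic noise of scale $\sigma_0\ge0$. For a small absolute constant $c_1$, put $B=\lfloor c_1m\max\{1,m\sigma_0^2\}\rfloor$, and suppose $B\ge1$. An algorithm making $BS$ comparisons queries a point with $F<-4S$ with probability at most $4BS^2e^{-m/48}$.*

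*Proof.* **Step 1: truncated functions.** There are $S$ hops of level $0$. Let the $j$-th have direction $u_j$ and end at time $t_j\le4S$.

Define $F^j=F$ for $t\le t_j$. For $t>t_j$, obtain $F^j$ from $F$ by replacing $\chi$ with $1$ in every well except those frozen before $t_j$. Then $F^j$ depends only on $u_j$ and earlier directions.

For $t>t_j$, the replaced wells have total amplitude at least $2(t-t_j)$. Together with $F\ge-t$, this gives $F^j\ge-t_j\ge-4S$ everywhere.

Divide the comparisons into $S$ blocks of length $B$. In a modified experiment, answer block $j$ using $H\circ F^j$ and the same noise variables. Let $\mathcal E_j$ be the event that block $j$ of this experiment queries a point where $F\ne F^j$. If no $\mathcal E_j$ occurs, the two experiments agree, and every query has $F\ge-4S$. Since $J+1\le S$, it suffices to show
$$\mathbb P(\mathcal E_j)\le4B(J+1)e^{-m/48}.\tag{11}$$

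Condition on the algorithm's seed, the directions drawn before $u_j$, and the answers before block $j$. The direction $u=u_j$ and all later directions remain independent and uniform. Call them *unknown*.

**Step 2: seeing a difference requires guessing a direction.** Each center is a linear combination of directions with deterministic nonnegative coefficients. At the end of a hop, its direction has coefficient $10R$, where $R$ is the active radius. Until the next hop, the center is fixed and $R$ does not increase. During the next hop, the coefficients of the previous and the new direction sum to at least $10R$. Hence, at every time $t\ge t_j$, some unknown direction has coefficient at least $5R$ in the active center.

Suppose $F(t,y)\ne F^j(t,y)$. Then $y$ lies in one of at most $J+1$ balls. Each of them is the active ball at a time $t'\ge t_j$ determined by $t$. For each ball, membership forces a designated unknown direction to lie within distance $1/5$ of a vector determined by $(t,y)$ and the other directions. Each sign disagreement between these two vectors contributes at least $1/m$ to their squared distance. So they disagree in at most $m/25$ signs.

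By Hoeffding's inequality, a fixed point therefore satisfies $F\ne F^j$ with probability at most $(J+1)e^{-m/12}$.

**Step 3: the case $m\sigma_0^2\le1$.** Each answer takes at most three values, so block $j$ has at most $2\cdot3^B$ possible query points. Thus $\mathbb P(\mathcal E_j)\le2\cdot3^B(J+1)e^{-m/12}$. As $B\le c_1m$, this implies (11) for small $c_1$.

**Step 4: the case $m\sigma_0^2>1$.** The function $F^j$ depends on $u$ only during the $j$-th hop of level $0$. There the active well has radius $1$, amplitude at most $C$, and center $p_0+10\vartheta u$, where $p_0=p_0(t)$ is known. If $\|y-p_0\|>11$, the value does not depend on $u$. Otherwise, it is a $C$-Lipschitz function of
$$\|y-p_0-10\vartheta u\|^2=\|y-p_0\|^2+100\vartheta^2-20\vartheta\langle y-p_0,u\rangle.$$
So for every point $x$ we can write
$$H(F^j(x))=\Gamma_x(\langle\omega_x,u\rangle),\qquad\|\omega_x\|\le1,$$
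where $\omega_x$ and the $C$-Lipschitz function $\Gamma_x:\mathbb R\to\mathbb R$ are known. This formula defines an oracle with any vector in place of $u$.

Let $u'$ be an independent copy of $u$, and put $v=u+u'$. Consider the joint law of $u'$, the unknown directions and the answers in block $j$. Denote it by $\mathbb P$ when the oracle uses $u$, and by $\mathbb Q$ when it uses $v$. Under both laws, $\mathcal E_j$ is defined using the true directions.

*The event is unlikely under $\mathbb Q$.* Condition on $v$ and the answers, which fixes all queries. The later directions remain independent and uniform. So do the signs of $u$ on the $Z$ coordinates where $v$ vanishes. Each disagreement count from Step 2 therefore stochastically dominates $\mathrm{Bin}(Z,1/2)$. Since $Z\sim\mathrm{Bin}(m,1/2)$, this mixture is $\mathrm{Bin}(m,1/4)$. Hoeffding's inequality gives
$$\mathbb Q(\mathcal E_j)\le2B(J+1)e^{-2m(1/4-1/25)^2}\le2B(J+1)e^{-m/12}.\tag{12}$$

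*Change of measure.* Let $l_i$ and $l_i'$ be the log-odds of the $i$-th answer under $u$ and under $v$. Put $\Sigma=\sum_{i\le B}(l_i-l_i')^2$ and $\Lambda=d\mathbb P/d\mathbb Q$.

The function $\Psi(l)=\ln(1+e^l)$ has $\Psi''\le1/4$. Under $\mathbb Q$, the conditional second moment of the $i$-th factor of $\Lambda$ is
$$\exp\big(\Psi(2l_i-l_i')-2\Psi(l_i)+\Psi(l_i')\big)\le e^{(l_i-l_i')^2/4}.$$
Iterating gives $\mathbb E_{\mathbb Q}[\Lambda^2e^{-\Sigma/4}]\le1$.

Under $\mathbb P$, the vector $u'$ is independent of the true directions and the answers, and these determine $\mathcal E_j$. For the $i$-th pair $(x_i,x_i')$,
$$|l_i-l_i'|\le\frac C{\sigma_0}\big(|\langle\omega_{x_i},u'\rangle|+|\langle\omega_{x_i'},u'\rangle|\big).$$
Given the true directions and the answers, the mean of $\Sigma$ is thus at most $CB/(m\sigma_0^2)$. This is at most $m/12$ for small $c_1$. Conditional Markov's inequality and then Cauchy–Schwarz give
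$$\mathbb P(\mathcal E_j)\le2\,\mathbb P\big(\mathcal E_j,\ \Sigma\le m/6\big)\le2e^{m/48}\sqrt{\mathbb Q(\mathcal E_j)}.$$
With (12), this proves (11). ∎

### A.7 Proof of Lower Bound Theorem 2

Put $\zeta=r/n\le s/r\le1$. Define $\alpha,\beta>0$ by
$$\alpha\beta=2\varepsilon/c_0,\qquad C_0\alpha\beta^2=\zeta L,$$
so that $\alpha\asymp n\varepsilon^2/(rL)$. Choose the largest $J$ with $6\alpha\cdot64^J\le\Delta$. The upper restriction on $n$ ensures $J\ge1$, and then $S\asymp r\Delta L/(n\varepsilon^2)$. Take $x^1=0$ and
$$f(x)=\alpha\,\Phi(\beta x_1,\dots,\beta x_n).$$

**Membership in the class.** Assumption 1 follows from (10). Since $\alpha\beta\ge\varepsilon$, (10) also gives
$$\|\nabla^2f\|\le\zeta L\min\{1,\|\nabla f\|/\varepsilon\}\le\zeta\ell,$$
which implies Assumption 2. The Hessian has rank at most $n$. Hence
$$|\operatorname{tr}\nabla^2f|\le n\zeta\ell=r\ell,\qquad\|\nabla^2f\|_F^2\le n\zeta^2\ell^2\le s\ell^2,$$
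which is Assumption 4.

**Number of comparisons.** Comparisons of $f$ are comparisons of $\Phi$ with $\sigma_0=\sigma/(2\alpha)$. The restrictions on $n$ force $n$ to exceed a large absolute constant, so $B\ge1$. Moreover,
$$BS\asymp nS(1+n\sigma_0^2)\asymp\frac{r\Delta L}{\varepsilon^2}\Big[1+\frac{r^2\sigma^2L^2}{n\varepsilon^4}\Big]\le N_*.$$
Treat the output as one additional query. For small $c$, the budget (4) plus this query is at most $BS$.

Because $n\ge C\ln N_*$, the probability in Lemma 6 is at most $1/2$. Outside that event, (10) shows that every queried point has $\|\nabla f\|\ge\alpha\beta c_0=2\varepsilon$. This probability is averaged over the directions, so some fixed choice of directions satisfies the same bound. ∎
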